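\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\bx}{{\bf x}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bb}{{\bf b}}
\newcommand{\be}{{\bf e}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bD}{{\bf D}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dett}{\det\nolimits_2}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Sparse Fourier Phase Retrieval in Random Dictionaries Beyond the Square-Root Barrier}
\author{Claude}
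\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study 1D phase retrieval from the twice oversampled power spectrum, and more generally from a short-time Fourier transform whose rectangular windows do not overlap. We first show that the power spectrum of complex white Gaussian noise of length $N$ determines an explicit subspace, of dimension at most $\lceil N/\ell\rceil$, which with high probability holds a fraction at least $\ell^{-(\sqrt2-1)-o(1)}$ of the energy. Here $\ell\to\infty$ and $\ell\le N^{1-\varepsilon}$. This leads to a polynomial-time algorithm for signals that are $k$-sparse in a random unitary basis, or in a complex Gaussian dictionary of polynomial size. With probability tending to one, any fixed coefficient vector is recovered from the power spectrum, up to a global phase, when $k\le N^{2-\sqrt2-\varepsilon}$, where $2-\sqrt2\approx0.586$. For Gaussian dictionaries with $O(N)$ atoms, $k=o(N)$ suffices, and this remains true for nonoverlapping windows of any growing length. The results tolerate noise that is polynomially small in the window length.
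\end{abstract}

\section{Introduction}

Optical detectors record intensities, so that many imaging methods must reconstruct a signal from the modulus of its Fourier transform \cite{review}. In one dimension this task is severely ill posed. Any zero of the $z$-transform of $\bx\in\CC^N$ can be reflected in the unit circle without changing the power spectrum. This typically leaves $2^{N-1}$ solutions, however finely the spectrum is sampled \cite{H64}. The effect of a single reflection is estimated in \cite{JKP}, and the ambiguity can be removed by adding a strong reference impulse \cite{HES}.

Another remedy is to assume that $\bx=\bD\bs$, where $\bD$ is a known dictionary with $n$ atoms and $\bs$ has $k$ nonzero entries. In a generic basis, the power spectrum determines such signals up to sparsity proportional to $N$ \cite{WX,ES}. The known efficient methods guarantee much less. In the identity basis, most signals with $k\le N^{1/2-\varepsilon}$ can be recovered \cite{JOH}. When $\bD$ is Gaussian, the $N$-point discrete Fourier transform (DFT) of $\bx$ consists of $N$ Gaussian measurements of $\bs$. Polynomial-time guarantees for general $\bs$ from the magnitudes of such measurements require $N$ of order $\min\{n,k^2\log n\}$; see \cite{LV,CLM}. In the real-valued case there is evidence that this square-root barrier is intrinsic \cite{AV}. It can be avoided by designing the measurements \cite{IVW}, but the power spectrum leaves nothing to design.

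Eldar, Sidorenko, Mixon, Barel and Cohen \cite{ESMBC} proposed to measure the magnitude of the short-time Fourier transform (STFT) instead. In their simulations with a real Gaussian basis, overlapping windows performed far better than the oversampled power spectrum, and the gain vanished without overlap. They asked which sparsity levels and bases permit recovery, and how large the step between windows may be. The guarantees later obtained in \cite{JEH,BEB} rely on overlap.

Here we show that, for complex random dictionaries, the square-root barrier can be passed with no overlap at all, and even with a single power spectrum. The reason is that the $2^{N-1}$ solutions are far from being spread evenly in space. By averaging them locally we construct a subspace of relative dimension $1/\ell$ that captures a fraction $\ell^{-\Delta-o(1)}$ of the energy of white noise, where
\[
\Delta=\sqrt2-1 .
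\]
The value $\Delta=1/2$ would give exactly the square-root barrier. The improvement comes from the repulsion between the zeros of a Gaussian power series, whose law was found by Peres and Vir\'ag \cite{PV}. We then give an algorithm which, with high probability, recovers a fixed sparse vector from the power spectrum for $k\le N^{1-\Delta-\varepsilon}$. For Gaussian dictionaries with $O(N)$ atoms it reaches sparsity proportional to $N$, which is the optimal order.

\section{Phase Retrieval from Nonoverlapping STFT Measurements}

\subsection{The Measurements}

Let $W$ divide $N$. We use a rectangular window of length $W$, step $L=W$, and DFT length $2W$. The $m$th section of $\bx$ defines the polynomial $X_m(z)=\sum_{l=0}^{W-1}x[mW+l]z^l$. We observe $2N$ real numbers $y(m,q)$ satisfying
\begin{equation}\label{eq:data}
\Big|\,y(m,q)-\tfrac1W|X_m(e^{i\pi q/W})|^2\Big|\le\eta,
\qquad 0\le m<N/W,\quad 0\le q<2W .
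\end{equation}
The choice $W=N$ gives the twice oversampled power spectrum.

In the rest of this section we treat one section $\bx\in\CC^W$ and drop $m$. Put $X^\sharp(z)=\sum_l\overline{x[W-1-l]}z^l$ and $F=XX^\sharp$. On the unit circle $F(z)=z^{W-1}|X(z)|^2$. An inverse DFT of the data therefore yields a polynomial $\widehat F$ with
\begin{equation}\label{eq:Fhat}
|\widehat F-F|\le 2W^2\eta\quad\text{on the unit disc }\DD .
\end{equation}
The zeros of $F$ are thus available. What is missing is which of them belong to $X$ and which to $X^\sharp$.

\subsection{Partial Phase Retrieval}

Given a large parameter $\ell$, define
\[
d=\log\ell,\qquad t_1=\log(W/d^3),\qquad t_0=t_1-d,\qquad I=[t_0,t_1],\qquad \rho_j=\tanh(t_j/2).
\]
The angle $\theta$ ranges over the $W$ multiples of $2\pi/W$ in $(-\pi,\pi]$. To each $\theta$ we attach coordinates on $\DD$:
\begin{equation}\label{eq:coord}
a=e^{i\theta}\tanh(\zeta/2),\qquad \zeta=t+i\phi,\qquad t\in\mathbb R,\quad|\phi|<\pi/2 .
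\end{equation}
Let $p_\theta(\tau)=e^{i\theta}\tanh(\tau/2)$, $z_\theta=p_\theta(t_1)$ and $w_\theta=p_\theta(t_0)$. Set
\[
b_a(z)=\frac{z-a}{1-\bar az},\qquad
\beta_{z,w}(a)=b_a(z)\overline{b_a(w)},\qquad
\beta_\theta=\beta_{z_\theta,w_\theta}.
\]
Let $\Omega_\theta$ be the region $t_0-3\le t\le t_1+3$, $\cos\phi\ge1/d$. Define
\begin{equation}\label{eq:alpha}
\alpha_\theta=\frac12\Big(1+\frac{\beta_\theta}{|\beta_\theta|}\Big)
\ \text{ on }\Omega_\theta\setminus\{z_\theta,w_\theta\},\qquad
\alpha_\theta=1\ \text{ elsewhere},\qquad
\widehat V_\theta=\prod_{a\in\DD:\ \widehat F(a)=0}\alpha_\theta(a),
\end{equation}
where zeros are counted with multiplicity. Finally, let $\mathcal U\subseteq\CC^W$ be the span of the vectors
\begin{equation}\label{eq:U}
u_j[l]=\frac{\rho_1^{\,l}}{W}\sum_\theta\widehat V_\theta\,e^{i(j-l)\theta},
\qquad 0\le j<r=\lceil W/\ell\rceil .
\end{equation}

To see the idea, take $|z|=1$ and $w=0$. Multiplication by $\beta_{z,0}(a)/|\beta_{z,0}(a)|$ then moves a zero from $1/\bar a$ to $a$. Each factor in \eqref{eq:alpha} thus averages the two choices for one pair of zeros, and the product averages exponentially many solutions at once.

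\begin{theorem}\label{thm:sub}
Fix $\varepsilon>0$, and let $\ell\to\infty$ with $\ell\le W^{1-\varepsilon}$. Let $\bx\in\CC^W$ have iid standard complex Gaussian entries, and let $\eta\le W^{-39}$. Then, with probability tending to one, the orthogonal projection of $\bx$ onto $\mathcal U$ satisfies
\[
\|P_{\mathcal U}\bx\|^2\ge W\ell^{-\Delta-o(1)},\qquad \Delta=\sqrt2-1 .
\]
\end{theorem}

Oversampling is essential here. Given the magnitudes of the $W$-point DFT, its phases are independent and uniform. A subspace of dimension $r$ computed from these magnitudes captures, on average, no more energy than the $r$ largest Fourier coefficients. This is a fraction $O(\ell^{-1}\log\ell)$.

We prove the theorem first with $X$ and $X^\sharp$ replaced by independent Gaussian power series, and then return to polynomials. The letters $C,c$ denote positive constants. Note that $d\le\log W$, and that eventually $t_0\ge\frac\varepsilon2\log W$.

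\subsection{Products over Random Zeros}

Let $f$ be a power series with iid standard complex Gaussian coefficients. Then $\tilde f(z)=\sqrt{1-|z|^2}\,f(z)$ has unit variance. The expected counting measure of the zeros of $f$ is the M\"obius invariant measure \cite{PV}
\[
d\mu=\frac{dA}{\pi(1-|a|^2)^2}=\frac{dt\,d\phi}{4\pi\cos^2\phi},
\]
where $dA$ is area. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Let $P$ be the orthogonal projection of $L^2(\DD,dA)$ onto its analytic functions; its kernel is $\mathcal K(a,a')=\pi^{-1}(1-a\overline{a'})^{-2}$. The Toeplitz operator $T_h=PhP$ acts on the range of $P$, and its Hilbert--Schmidt norm satisfies $\|T_h\|_\HS\le\|hP\|_\HS=\|h\|_\mu$.

The regularized determinant $\dett(\Id+A)=\det(\Id+A)e^{-\tr A}$ extends continuously to Hilbert--Schmidt operators. It obeys \cite[Ch.~9]{Simon}
\begin{equation}\label{eq:det2}
|\dett(\Id+A)|\le e^{\|A\|_\HS^2/2},\qquad
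\dett\big((\Id+A)(\Id+B)\big)=\dett(\Id+A)\dett(\Id+B)e^{-\tr AB}.
\end{equation}
We call $\sigma$ a \emph{symbol} if $|\sigma|\le1$ and $\|1-\sigma\|_\mu<\infty$, and we put $G(\sigma)=\log|\dett T_\sigma|$.

The case $J=0$ of the next lemma follows from \cite{PV}. The approximation of $f$ by Blaschke products in the proof is due to Krishnapur \cite{Kr}. We derive it through independent reflection coefficients, in the manner of \cite{KN}, because we also need moment bounds.

\begin{lemma}\label{lem:formula}
Let $\chi$ be continuous almost everywhere, with $|\chi|\le1$ and $\chi=1$ outside a compact subset of $\DD$. For $z_j,w_j\in\DD$ let $\beta=\prod_{j=1}^J\beta_{z_j,w_j}$ and $\sigma=\chi\beta$. Then, with $\gamma$ denoting Euler's constant,
\begin{equation}\label{eq:formula}
\log\Big|\EE\prod_{f(a)=0}\chi(a)\prod_{j=1}^J\tilde f(z_j)\overline{\tilde f(w_j)}\Big|
=G(\sigma)-\int\big(\re(1-\sigma)+\log|\beta|\big)d\mu-J\gamma .
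\end{equation}
\end{lemma}

\begin{proof}
We have
\[
1-\beta_{z,w}(a)=\frac{(1-|a|^2)(1-z\bar w)}{(1-\bar az)(1-a\bar w)} .
\]
Hence $\sigma$ is a symbol. The integrand in \eqref{eq:formula} is $O((1-|a|)^2)$ near the circle and has only logarithmic singularities, so it is integrable.

Draw $a_1,\dots,a_\nu\in\DD$ with density proportional to $\prod_{i<j}|a_i-a_j|^2$. This is the Jacobian of the map from roots to coefficients. Thus $\Phi_\nu=\prod(z-a_i)$ is uniform among monic polynomials with all roots in $\DD$. These polynomials are parametrized by $c_1,\dots,c_\nu\in\DD$ through the Levinson recursion
\[
\Phi_0=1,\qquad \Phi_j=z\Phi_{j-1}+c_j\Phi_{j-1}^*,\qquad \Phi_j^*(z)=z^j\overline{\Phi_j(1/\bar z)} .
\]
Step $j$ has real Jacobian $(1-|c_j|^2)^{j-1}$. The $c_j$ are therefore independent, with densities $\frac j\pi(1-|c|^2)^{j-1}$. The functions $B_j=\Phi_j/\Phi_j^*$ satisfy
\[
B_j=\frac{c_j+zB_{j-1}}{1+\bar c_jzB_{j-1}}=c_j+zB_{j-1}-\bar c_jzB_{j-1}B_j,
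\qquad |B_j|\le|c_j|+|z||B_{j-1}| .
\]
By the inequality, the supremum of $\sqrt\nu|B_\nu|$ on a compact set is bounded in every $L^p$, $p<\infty$. By the identity, $\sqrt\nu B_\nu=\sum_{l<\nu}\sqrt\nu\,c_{\nu-l}z^l+o(1)$. Thus $\sqrt\nu B_\nu=\sqrt\nu\prod_ib_{a_i}$ converges in law to $f$, locally uniformly. By Hurwitz's theorem and uniform integrability, the expectation in \eqref{eq:formula}, with $f$ in place of $\tilde f$, is the limit of $\nu^J\,\EE\prod_i\sigma(a_i)$.

Let $T_\sigma^{(\nu)}$ be the compression of $T_\sigma$ to polynomials of degree less than $\nu$. Expanding the two Vandermonde determinants in the density gives
\[
\EE\prod_i\sigma(a_i)=\det T_\sigma^{(\nu)}
=\dett T_\sigma^{(\nu)}\cdot\exp\Big(-\int(1-\sigma)\,d\mu_\nu\Big),
\qquad d\mu_\nu=\frac1\pi\sum_{l=1}^\nu l|a|^{2l-2}dA .
\]
Here $\dett T_\sigma^{(\nu)}\to\dett T_\sigma$ and $\mu_\nu\uparrow\mu$. Moreover,
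\[
\int\log|b_a(z)|^2d\mu_\nu(a)=-\sum_{l=1}^\nu\frac{1-|z|^{2l}}l=-\log\nu-\gamma-\log(1-|z|^2)+o(1),
\]
because the first two expressions have the same Laplacian in $z$ and vanish on the circle. Adding and subtracting $\int\log|\beta|\,d\mu_\nu$, and using dominated convergence, proves \eqref{eq:formula}.
\end{proof}

The next lemma says that $G$ is stable under perturbations, and nearly subadditive for symbols that interact weakly. We measure the interaction by
\[
Q(h,h')=\int|hh'|\,d\mu+\iint|h(a)||h'(a')||\mathcal K(a,a')|^2dA(a)\,dA(a').
\]

\begin{lemma}\label{lem:pert}
Let $\sigma=1-h$, $\sigma'=1-h'$ and $\sigma''$ be symbols, with $\|T_h\|,\|T_{h'}\|\le\kappa<1$. Put $\delta=\|\sigma''-\sigma\sigma'\|_\mu+Q(h,h')^{1/2}$. Then
\[
G(\sigma'')\le G(\sigma)+G(\sigma')+C_\kappa\,\delta\,(\delta+\|h\|_\mu+\|h'\|_\mu).
\]
\end{lemma}

\begin{proof}
Write $T_\sigma T_{\sigma'}=\Id+A$. Then $\|(\Id+A)^{-1}\|\le(1-\kappa)^{-2}$ and $\|A\|_\HS\le2(\|h\|_\mu+\|h'\|_\mu)$. Since $|\tr T_hT_{h'}|\le Q$, \eqref{eq:det2} gives $\log|\dett(\Id+A)|\le G(\sigma)+G(\sigma')+Q$. Next,
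\[
T_{\sigma''}-T_\sigma T_{\sigma'}=T_{\sigma''-\sigma\sigma'}+T_{hh'}-T_hT_{h'} .
\]
As $|h|,|h'|\le2$, both $\|T_{hh'}\|_\HS^2$ and $\|T_hT_{h'}\|_\HS^2\le\|hPh'\|_\HS^2$ are at most $4Q$. Hence $T_{\sigma''}=(\Id+A)(\Id+B)$ with $\|B\|_\HS\le C_\kappa\delta$. A second use of \eqref{eq:det2} finishes the proof.
\end{proof}

\subsection{Symbols along a Ray}

For a function $\omega(\phi)$ and an interval $I'$, let $\omega_{\theta,I'}$ equal $\omega(\phi)$ when $t\in I'$ and $1$ otherwise, in the coordinates \eqref{eq:coord}. Our model for $\alpha_\theta$ is $\psi_{\theta,I}$, where
\[
\psi(\phi)=\tfrac12(1-e^{-2i\phi}),\qquad
|1-\psi|^2=\re(1-\psi)=1-|\psi|^2=\cos^2\phi .
\]
In particular,
\begin{equation}\label{eq:quarter}
\|1-\psi_{\theta,I'}\|_\mu^2=\int\re(1-\psi_{\theta,I'})\,d\mu=\int(1-|\psi_{\theta,I'}|^2)\,d\mu=|I'|/4 .
\end{equation}
The following lemma produces the exponent $\Delta$. It combines the known diagonalization of Toeplitz operators whose symbols depend only on $\phi$ \cite{Vas} with a trace argument of Szeg\H{o}--Kac type \cite{Kac}.

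\begin{lemma}\label{lem:szego}
(a) If $|h|\le\min\{1,C\cos\phi\}$, then $\|T_h\|\le\kappa<1$, where $\kappa$ depends only on $C$.

(b) Uniformly over $|I'|\le d$,
\[
G(\psi_{\theta,I'})=G(\bar\psi_{\theta,I'})=o(d),\qquad
G(|\psi_{\theta,I'}|^2)=\Big(\frac\Delta2-\frac14\Big)|I'|+o(d).
\]
\end{lemma}

\begin{proof}
The conformal map \eqref{eq:coord} transfers the operators unitarily to the strip $|\phi|<\pi/2$. Take the Fourier transform in $t$. At frequency $\xi$, the operator $P$ becomes the rank-one projection onto $e^{-\xi\phi}$. Thus $T_\omega$ becomes multiplication by the weighted average
\[
\lambda_\omega(\xi)=\frac{\xi}{\sinh\pi\xi}\int_{-\pi/2}^{\pi/2}\omega(\phi)e^{-2\xi\phi}d\phi .
\]
For $\omega=\min\{1,C\cos\phi\}$ this function is continuous, is less than $1$, and vanishes at infinity. The Cauchy--Schwarz inequality gives $\|T_h\|\le\|T_\omega\|$, which proves (a).

For (b), let $\omega\in\{\psi,\bar\psi,|\psi|^2\}$ and $A=(1-\omega)P$. Let $\Pi$ be multiplication by the indicator of $t\in I'$. The operator $A$ is a convolution in $t$ with an operator-valued kernel $A(t)$, and $\int\|A(t)\|_\HS^2dt<\infty$ by \eqref{eq:quarter}. Therefore $\|A\Pi\|_\HS^2=O(d)$, while
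\[
\|\Pi A(\Id-\Pi)\|_\HS^2=\int\min\{|t|,|I'|\}\,\|A(t)\|_\HS^2\,dt=o(d).
\]
Write $T=T_{1-\omega_{\theta,I'}}$. For fixed $j\ge2$, removing the inner projections one at a time gives
\[
\tr T^j=\tr(\Pi A\Pi)^j=\tr(\Pi A^j\Pi)+o(d)=\frac{|I'|}{2\pi}\int(1-\lambda_\omega)^jd\xi+o(d).
\]
By (a), $|\tr T^j|\le\kappa^{j-2}d$. We may thus sum the series $\log\dett(\Id-T)=-\sum_{j\ge2}\tr T^j/j$ to obtain
\[
G(\omega_{\theta,I'})=\frac{|I'|}{2\pi}\int\big(\log|\lambda_\omega|+\re(1-\lambda_\omega)\big)d\xi+o(d).
\]
Direct integration yields
\[
\lambda_\psi=\overline{\lambda_{\bar\psi}}=\frac{\xi+i/2}{\xi+i},\qquad
\lambda_{|\psi|^2}=\re\lambda_\psi=\frac{\xi^2+1/2}{\xi^2+1}.
\]
In all three cases $\frac1{2\pi}\int\re(1-\lambda_\omega)d\xi=\frac14$. Since $\frac1{2\pi}\int\log\frac{\xi^2+c^2}{\xi^2+1}d\xi=c-1$ for $c>0$, the logarithmic term equals $-\frac14$ for $\psi$ and $\bar\psi$, and $\frac1{\sqrt2}-1$ for $|\psi|^2$.
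\end{proof}

We now compare the actual symbols with the model. Up to a unimodular factor that does not depend on $\tau$, the value $b_a(p_\theta(\tau))$ equals $(e^\tau-e^\zeta)/(e^\tau+e^{\bar\zeta})$. This ratio is within $2e^{-|t-\tau|}\cos\phi$ of $1$ when $t\le\tau$, and of $-e^{2i\phi}$ when $t\ge\tau$. Hence, for $I'=[\tau_0,\tau_1]$,
\begin{equation}\label{eq:beta}
\big|\beta_{p_\theta(\tau_1),p_\theta(\tau_0)}-(2\psi_{\theta,I'}-1)\big|
\le2\big(e^{-|t-\tau_0|}+e^{-|t-\tau_1|}\big)\cos\phi .
\end{equation}
The right side has bounded norm in $L^2(\mu)$.

Put $\sigma_\theta=\bar\alpha_\theta\beta_\theta$. On $\Omega_\theta$ we have $\sigma_\theta=|\beta_\theta|\alpha_\theta$, so that $|1-\sigma_\theta|\le1$. There, both $\alpha_\theta$ and $\sigma_\theta$ differ from $\psi_{\theta,I}$ by at most twice the right side of \eqref{eq:beta}. Off $\Omega_\theta$ we have $\sigma_\theta=\beta_\theta$ and $|1-\beta_\theta|\le\max\{6/d,4e^{-3}\}$. Also, $1-\psi_{\theta,I}$ has bounded norm off $\Omega_\theta$, since only angles with $\cos\phi<1/d$ contribute. Therefore
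\begin{equation}\label{eq:close}
\|\alpha_\theta-\psi_{\theta,I}\|_\mu+\|\sigma_\theta-\psi_{\theta,I}\|_\mu\le C,
\end{equation}
and Lemma~\ref{lem:szego}(a) applies to $1-\alpha_\theta$, to $1-\sigma_\theta$, and to their conjugates.

We also need a bound on $Q$. Say that $h$ is \emph{localized} at $(\theta,I')$ if $|h|\le C\cos\phi\,\max_{\tau\in I'}e^{-|t-\tau|}$. This holds for $1-\psi_{\theta,I'}$ and $1-|\psi_{\theta,I'}|^2$. With $I'=I$, it also holds for $1-\alpha_\theta$ and $1-\sigma_\theta$. If $h,h'$ are localized at $(\theta,I')$ and $(0,I'')$, where $I',I''\subseteq I$, then
\begin{equation}\label{eq:Q}
Q(h,h')\le C\sum_{\tau,\tau'}\big(e^{|\tau-\tau'|}+\theta^2e^{\tau+\tau'}\big)^{-1/4},
\end{equation}
where $\tau$ and $\tau'$ run over the integers within distance $1$ of $I'$ and $I''$, respectively.

To verify \eqref{eq:Q}, let $\dist$ be the hyperbolic distance of curvature $-1$. It satisfies
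\begin{align}
\cosh\dist(a,p_\theta(\tau))&=\cosh(t-\tau)/\cos\phi,\nonumber\\
\cosh\dist(p_\theta(\tau),p_0(\tau'))&=\cosh(\tau-\tau')+2\sinh\tau\sinh\tau'\sin^2(\theta/2).\label{eq:cos}
\end{align}
The first identity gives $|h(a)|\le C\sum_\tau e^{-\dist(a,p_\theta(\tau))}$, and likewise for $h'$. Furthermore, $|\mathcal K|^2dA\,dA=\cosh^{-4}(\dist/2)\,d\mu\,d\mu$. By the triangle inequality we may extract the factor $e^{-\dist(p_\theta(\tau),p_0(\tau'))/4}$ from each resulting term of $Q$. What remains is bounded, by Cauchy--Schwarz and Schur's test, because $e^{-3\dist/4}\in L^2(\mu)$ and $e^{-7\dist/4}\in L^1(\mu)$. Now \eqref{eq:cos} gives \eqref{eq:Q}.

\subsection{Moments}

Let $g$ be an independent copy of $f$, and define
\[
V_\theta=\prod_{f(a)g(a)=0}\alpha_\theta(a),\qquad
Y_\theta=\overline{V_\theta}\,\tilde f(z_\theta)\overline{\tilde f(w_\theta)},\qquad
S=\frac1W\sum_\theta Y_\theta .
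\]

\begin{lemma}\label{lem:mom}
We have $\EE|V_\theta|^2\le\ell^{\Delta-1+o(1)}$. With probability tending to one, $|S|\ge\ell^{-1/2-o(1)}$.
\end{lemma}

\begin{proof}
Each of $\EE|V_\theta|^2$, $\EE Y_\theta$ and $\EE Y_\theta\overline{Y_0}$ is a product of one factor for $f$ and one for $g$. Each factor is given by Lemma~\ref{lem:formula}, and we may conjugate the factor for $g$. The symbols $\sigma$ that occur, and their models $\sigma^\circ$, are
\[
\begin{array}{c|ccc}
 & \sigma\text{ for }f & \sigma\text{ for }g & \sigma^\circ\\ \hline
\EE|V_\theta|^2 & |\alpha_\theta|^2 & |\alpha_\theta|^2 & |\psi_{\theta,I}|^2\\
\EE Y_\theta & \sigma_\theta & \alpha_\theta & \psi_{\theta,I}\\
\EE Y_\theta\overline{Y_0} & \sigma_\theta\bar\sigma_0 & \alpha_\theta\bar\alpha_0 & \psi_{\theta,I}\bar\psi_{0,I}
\end{array}
\]
In every case $\|\sigma-\sigma^\circ\|_\mu\le C$ by \eqref{eq:close}, and $\|1-\sigma^\circ\|_\mu+\|1-\chi\|_\mu\le C\sqrt d$. We claim that the logarithm of the modulus of each factor equals
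\begin{equation}\label{eq:factor}
G(\sigma)-\int\re(1-\sigma^\circ)\,d\mu+O(\sqrt d).
\end{equation}
Indeed, twice the integrand in \eqref{eq:formula} is
\[
|1-\sigma|^2+(1-|\chi|^2)-(1-|\chi|^2)(1-|\beta|^2)+(1-|\beta|^2+\log|\beta|^2).
\]
By M\"obius invariance, $\|\log|\beta|\|_\mu\le C$. The last two terms thus integrate to $O(\sqrt d)$ and $O(1)$. The first two differ from $|1-\sigma^\circ|^2+1-|\sigma^\circ|^2=2\re(1-\sigma^\circ)$ by $O(\sqrt d)$ in $L^1(\mu)$. For the first term this is Cauchy--Schwarz. For the second it follows in the same way, because $1-|\alpha_\theta|^2=|1-\alpha_\theta|^2$ and $1-|\psi|^2=|1-\psi|^2$. This proves \eqref{eq:factor}.

\emph{One ray.} Lemma~\ref{lem:pert} with $\sigma'=1$ gives $G(\sigma)\le G(\sigma^\circ)+O(\sqrt d)$ in the first row of the table. With the roles exchanged, it gives $G(\sigma)\ge G(\sigma^\circ)-O(\sqrt d)$ in the second. By \eqref{eq:quarter}, \eqref{eq:factor} and Lemma~\ref{lem:szego},
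\begin{equation}\label{eq:first}
\EE|V_\theta|^2\le e^{(\Delta-1)d+o(d)},\qquad |\EE Y_\theta|\ge e^{-d/2-o(d)} .
\end{equation}

\emph{Two arbitrary rays.} Let $\tau_*$ be the point of $I$ nearest to $\log(1/|\theta|)$, with $\tau_*=t_1$ if $\theta=0$. Split $I$ into $I_0=[t_0,\tau_*]$ and $I_1=[\tau_*,t_1]$. An interval of length zero is omitted.

If $I_0$ is present, then $|\theta|\le e^{-\tau_*}$. By \eqref{eq:cos}, the points $p_\theta(\tau)$ and $p_0(\tau)$ are then at bounded distance for $\tau\in I_0$. Cauchy--Schwarz gives
\[
\int|b_a(z)-b_a(z')|^2d\mu(a)=\int\frac{|z-z'|^2\,dA(a)}{\pi|1-\bar az|^2|1-\bar az'|^2}
\le\frac{|z-z'|^2}{(1-|z|^2)(1-|z'|^2)}=\sinh^2\frac{\dist(z,z')}2 .
\]
Together with \eqref{eq:beta}, this shows that $\|\psi_{\theta,I_0}-\psi_{0,I_0}\|_\mu\le C$. Both symbols in the third row are therefore within $O(1)$, in $L^2(\mu)$, of
\[
|\psi_{0,I_0}|^2\cdot\bar\psi_{0,I_1}\cdot\psi_{\theta,I_1}.
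\]
If $I_1$ is present, then $|\theta|\ge e^{-\tau_*}$. By \eqref{eq:Q}, $Q=O(1)$ between the $I_1$ pieces of the two rays, and between any $I_0$ piece and any $I_1$ piece. Lemma~\ref{lem:szego}(a) covers each of the three factors, and also the product of the first two. Two applications of Lemma~\ref{lem:pert} give
\[
G(\sigma)\le\Big(\frac\Delta2-\frac14\Big)|I_0|+o(d).
\]
The same splitting, with \eqref{eq:quarter}, gives
\[
\int\re(1-\sigma^\circ)\,d\mu=\frac d2-\re\int(1-\psi_{\theta,I})(1-\bar\psi_{0,I})\,d\mu=\frac d2-\frac{|I_0|}4+O(\sqrt d).
\]
Inserting these in \eqref{eq:factor} and using \eqref{eq:first}, we obtain, uniformly in $\theta$,
\begin{equation}\label{eq:near}
|\EE Y_\theta\overline{Y_0}|\le e^{-d+\Delta|I_0|+o(d)}\le\ell^{o(1)}e^{\Delta|I_0|}\,|\EE Y_0|^2 .
\end{equation}

\emph{Two distant rays.} Suppose that $|\theta|\ge e^{-t_0/2}$. By \eqref{eq:Q}, the interaction between the two whole rays is $Q\le Ce^{-t_0/4}\le CW^{-\varepsilon/8}$. We now use the exact formula \eqref{eq:formula}. Its last two terms are additive over the two rays, up to an error at most $Q$. By Lemma~\ref{lem:pert}, $G$ is subadditive up to $O(\sqrt{Qd})=o(1)$. Hence
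\begin{equation}\label{eq:far}
|\EE Y_\theta\overline{Y_0}|\le(1+o(1))\,|\EE Y_0|^2 .
\end{equation}

By rotation invariance, $\EE S=\EE Y_0$ and $\EE|S|^2=W^{-1}\sum_\theta\EE Y_\theta\overline{Y_0}$. For $|\theta|<e^{-t_0/2}$ we have $e^{|I_0|}\le\min\{\ell,1/|\theta|\}$. By \eqref{eq:near}, these angles contribute at most
\[
\ell^{o(1)}\big(\ell^\Delta/W+Ce^{-(1-\Delta)t_0/2}\big)=o(1)
\]
to $\EE|S|^2/|\EE S|^2$. The other angles contribute at most $1+o(1)$ by \eqref{eq:far}. Chebyshev's inequality and \eqref{eq:first} complete the proof.
\end{proof}

For a Poisson process of intensity $\mu$, the term $G$ would be absent from the formula for $\EE\prod\chi(a)$. The second moment of $V_\theta$ would then be $\ell^{-1/2+o(1)}$, which corresponds to $\Delta=1/2$. The whole gain over the square-root barrier comes from the negative constant $\Delta/2-1/4$ in Lemma~\ref{lem:szego}.

\subsection{From Power Series to Finite Signals}

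\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $f$ and $g$ share their first $\lfloor W/2\rfloor$ coefficients with $X$ and $X^\sharp$, respectively, and draw their other coefficients afresh. Then $f$ and $g$ are independent. We first show that for large $\ell$,
\begin{equation}\label{eq:couple}
\EE|\widehat V_\theta-V_\theta|^2\le\ell^{-2}.
\end{equation}

We work in the coordinate $\zeta$, in which $\Omega_\theta$ is a rectangle. Put $H(\zeta)=1/\cosh(\zeta/2)$, so that $1-|a|^2=|H|^2\cos\phi$. Consider the larger rectangle $t_0-4\le t\le t_1+4$, $\cos\phi\ge1/(2d)$. On it, $|H|\le1$ and $1-|a|^2\ge cd^2/W$. Thus $Hf$ has variance $1/\cos\phi\in[1,2d]$, and $H(X-f)$ has variance at most $e^{-cd^2}$. By Cauchy's estimates, passing to the supremum over $\Omega_\theta$ of these functions or their derivatives costs a factor $d^C$ in mean square. The same holds for $g$ and $X^\sharp$.

Let $\delta=\ell^{-3}$, and divide $\Omega_\theta$ into rectangular cells with sides between $\delta^4/2$ and $\delta^4$. Outside an event of probability $d^C\delta$, the following hold on $\Omega_\theta$:
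\begin{itemize}
\item[(a)] $Hf$, $Hg$ and their derivatives are at most $1/\delta$ in modulus, and $|H(X-f)|,|H(X^\sharp-g)|\le\delta^{14}$;
\item[(b)] $fg$ has at most $1/\delta$ zeros, none of them within $\delta$ of $\zeta=t_0$ or $\zeta=t_1$;
\item[(c)] $|Hf|,|Hg|\ge\delta^6$ on the edges of all cells.
\end{itemize}
Items (a) and (b) follow from Markov's inequality, as $\mu(\Omega_\theta)=O(d^2)$. For (c), place $O(d\delta^{-11})$ points on the edges with spacing at most $\delta^7$. At each of them $\mathbb P(|Hf|\le2\delta^6)\le4\delta^{12}$, and (a) controls the values in between.

By (a) and \eqref{eq:Fhat}, $|H^2(\widehat F-fg)|\le3\delta^{13}+2W^{-37}<\delta^{12}$. By (c) and Rouch\'e's theorem, $\widehat F$ and $fg$ have equally many zeros in each cell, and none on the edges. On a cell containing a zero, $\alpha_\theta$ is $C/\delta$-Lipschitz in $\zeta$; this follows from (b) and the expression for $b_a$ preceding \eqref{eq:beta}. Since $|\alpha_\theta|\le1$, we get $|\widehat V_\theta-V_\theta|\le C\delta^2$. On the exceptional event the difference is at most $2$. This proves \eqref{eq:couple}.

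Now define
\[
\bu=\sqrt{1-\rho_0^2}\sum_{j<r}x[j]\rho_0^j\,\bu_j\in\mathcal U,\qquad
v_\theta=\sqrt{1-\rho_0^2}\sum_{j<r}x[j]w_\theta^j .
\]
From \eqref{eq:U} and Parseval's identity,
\[
\bu^*\bx=\frac1W\sum_\theta X(z_\theta)\,\overline{\widehat V_\theta v_\theta},\qquad
\|\bu\|^2\le\frac1W\sum_\theta|\widehat V_\theta v_\theta|^2 .
\]
The Gaussian variables $v_\theta-\tilde f(w_\theta)$ and $\sqrt{1-\rho_1^2}\,X(z_\theta)-\tilde f(z_\theta)$ have variance at most $e^{-cd^3}$. With \eqref{eq:couple}, this gives $\EE\big|\sqrt{1-\rho_1^2}\,\bu^*\bx-S\big|\le C/\ell$. Since $1-\rho_1^2\le4d^3/W$, Lemma~\ref{lem:mom} shows that $|\bu^*\bx|^2\ge W\ell^{-1-o(1)}$ with probability tending to one.

Finally, $|\widehat V_\theta|\le1$, and $v_\theta$ is Gaussian with variance at most one. Hence
\[
\EE|\widehat V_\theta v_\theta|^2\le d^2\,\EE|\widehat V_\theta|^2+\EE\big[|v_\theta|^2;\,|v_\theta|>d\big]\le\ell^{\Delta-1+o(1)} .
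\]
The theorem follows from Markov's inequality and $\|P_{\mathcal U}\bx\|^2\ge|\bu^*\bx|^2/\|\bu\|^2$.
\end{proof}

\section{Recovery Algorithm}

We return to $\bx=\bD\bs\in\CC^N$ and the data \eqref{eq:data}. We call $\bD$ \emph{Gaussian} if it is $N\times n$ with iid standard complex Gaussian entries, where $N\le n\le N^{O(1)}$. We call it \emph{unitary} if $n=N$ and $\bD/\sqrt N$ is Haar distributed on the unitary group. The measurement errors may depend on $\bx$ in any way, but given $\bx$ they are assumed independent of $\bD$.

Let $\bA$ be obtained from $\bD$ by applying the unitary $W$-point DFT to each block of $W$ rows. It has the same law as $\bD$. The $N$ measurements with even $q$, which we relabel $y_j$, satisfy $\big|y_j-|(\bA\bs)_j|^2\big|\le\eta$.

Our method is summarized as Algorithm~\ref{alg}. It projects the atoms onto the subspace of Theorem~\ref{thm:sub}, where those that take part in $\bx$ stand out. The remaining steps adapt known ideas. The selection of columns is the diagonal thresholding of \cite{JL}, and the convex program is a sparse version of PhaseMax \cite{BR,GS,HV}. Apart from elementary operations, the method uses only polynomial root finding, singular value decompositions and a second-order cone program. As usual, we treat these as polynomial-time subroutines.

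\begin{algorithm}[t]
\caption{Sparse recovery by averaging over zero reflections}\label{alg}
\begin{algorithmic}
\STATE Input: Measurements $y(m,q)$, dictionary $\bD$, and $k,\eta,\varepsilon$
\STATE Output: Estimate $\hat\bs$ of $\bs$
\STATE 1. Set $\ell=W^{1-\varepsilon}$ in case (i) of Theorem~\ref{thm:rec}, and $\ell=\Theta^{(1-\varepsilon)/\Delta}$ in case (ii).
\STATE 2. Compute the subspace \eqref{eq:U} for each section. Let the columns of $\bU$ be an orthonormal basis of their direct sum, and put $\bZ=\bU^*\bD$.
\STATE 3. In case (i), let $\Gamma$ index the $k$ columns of $\bZ$ of largest norm. In case (ii), let $\Gamma$ index all columns.
\STATE 4. Let $\be$ be a leading left singular vector of $\bZ_\Gamma$. Keep the $k$ entries of $\bZ^*\be$ of largest modulus, and normalize to get a unit vector $\bs_0$.
\STATE 5. Return a maximizer $\hat\bs$ of $\re(\bs_0^*\bv)-\|\bv\|_1/(2\sqrt k)$ subject to $|(\bA\bv)_j|^2\le y_j+\eta$ for all $j$.
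\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rec}
Fix $0<\varepsilon<1/20$. Let $N,W\to\infty$ with $W$ dividing $N$, and let $\eta\le W^{-40}$. Let $\bs$ be any $k$-sparse unit vector that does not depend on $\bD$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\bD$ is Gaussian or unitary, and $k\sqrt{\log n}\le\sqrt N\,W^{1/2-\Delta-\varepsilon}$;
\item[(ii)] $\bD$ is Gaussian, $k=o(N)$, and $n\le N\Theta^{\Delta-\varepsilon}$, where $\Theta=\min\{N/k,W^\Delta\}$.
\end{itemize}
Then, with probability tending to one, Algorithm~\ref{alg} returns $\hat\bs$ with
\[
\min_{|c|=1}\|\hat\bs-c\,\bs\|\le C\sqrt\eta .
\]
In particular, recovery from noiseless data is exact up to a global phase.
\end{theorem}

\begin{proof}
All estimates below hold with probability tending to one. We use standard concentration and net arguments, for which see \cite[Chs.~4--5]{Ver}.

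\emph{Step 1: The projected signal.} Let $\bb=\bU^*\bx$ and $B=\|\bb\|^2$. The number $R$ of columns of $\bU$ is at most $R_0=2N/\ell$. If $\bD$ is Gaussian, then $\bx$ is white Gaussian noise. If $\bD$ is unitary, then $\bx$ is such a vector multiplied by a scalar $1+o(1)$, and rescaling the data does not change the subspaces. By Markov's inequality, the conclusion of Theorem~\ref{thm:sub} holds for at least half of the sections. Thus $B\ge N\ell^{-\Delta-o(1)}$.

In case (i), this gives
\begin{equation}\label{eq:i}
k\sqrt{R_0\log n}\,/B\le W^{-\varepsilon(1/2+\Delta)+o(1)}\to0,
\end{equation}
and $R_0\ge N^\varepsilon\ge\log n$. In case (ii), we have $B\ge N\Theta^{\varepsilon-1-o(1)}$. Since $1-2\Delta=\Delta^2$,
\begin{equation}\label{eq:ii}
nR_0/B^2\le\Theta^{\Delta-\varepsilon}\ell^{-\Delta^2+o(1)}=\Theta^{-\varepsilon(1-\Delta)+o(1)}\to0 .
\end{equation}
Moreover $n/N\le\Theta\le N/k$, so that $k\log(en/k)\le N(1+2\log\Theta)/\Theta$. In both cases, therefore,
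\begin{equation}\label{eq:both}
R_0+k\log(en/k)=o(B),\qquad B\le2N .
\end{equation}

\emph{Step 2: The initial estimate.} Condition on $\bx$ and on the data, so that $\bU$ is fixed. Write $\bD=\bx\bs^*+\bE$, where $\bE\bs=0$. Then
\[
\bZ=\bb\bs^*+\bU^*\bE .
\]
For a fixed unit vector $\bh\perp\bs$, the vector $\bw=\bE\bh$ is either standard Gaussian, or uniform on the sphere of radius $\sqrt N$ in $\bx^\perp$. In either case its $1$-Lipschitz functions have subgaussian deviations with an absolute constant, and $\EE\|\bU^*\bw\|^2=R+O(1)$. A net argument and \eqref{eq:both} give
\begin{equation}\label{eq:sparse}
\max_{\|\bh\|=1,\ \|\bh\|_0\le2k}\|\bU^*\bE\bh\|\le C\sqrt{R_0+k\log(en/k)}=o(\sqrt B).
\end{equation}

We claim that $|\be^*\bb|=(1-o(1))\sqrt B$. Consider case (i). The $j$th column of $\bZ$ is $\bZ_j=\bar s_j\bb+\sqrt{1-|s_j|^2}\,\bU^*\bw_j$, with $\bw_j$ distributed as above. By a union bound, for all $j$,
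\[
\|\bZ_j\|^2-R=(B-R)|s_j|^2+O\big(|s_j|\sqrt{B\log n}+\sqrt{R_0\log n}\big).
\]
If an index $j$ in the support of $\bs$ is left out of $\Gamma$, then some index outside the support has a column at least as long. This forces $|s_j|^2\le C\sqrt{R_0\log n}/B$. By \eqref{eq:i}, $\|\bs_{\Gamma^c}\|=o(1)$. By \eqref{eq:sparse}, $\bZ_\Gamma$ is within $o(\sqrt B)$ of $\bb\bs_\Gamma^*$ in operator norm, and the claim follows.

In case (ii), $\bZ\bZ^*=\bb\bb^*+\bU^*\bE\bE^*\bU$. The last term is an $R\times R$ Wishart matrix with $n-1$ degrees of freedom. It is within $C\sqrt{nR_0}$ of $n-1$ times the identity. This error is $o(B)$ by \eqref{eq:ii}, and the claim follows again.

Now $\bZ^*\be=(\bb^*\be)\bs+\bE^*\bU\be$. By \eqref{eq:sparse}, the last term has norm $o(\sqrt B)$ on every set of $2k$ coordinates. Hence $\bs_0$ is within $o(1)$ of $\bs$ up to a phase. Rotating $\bs_0$ only rotates the output, so we may assume that $\bs_0^*\bs>0$ and $\|\bs_0-\bs\|=o(1)$.

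\emph{Step 3: The convex program.} We now drop the conditioning. The vector $\bs$ is feasible. Let $\bv$ be any feasible vector whose objective is at least that of $\bs$. Rotating $\bv$ so that $\bs_0^*\bv\ge0$ preserves feasibility and can only increase the objective, and a maximizer must already be so aligned. It therefore suffices to bound $\bh=\bv-\bs$ for aligned $\bv$. This also shows that a maximizer exists.

Let $\Lambda$ be the support of $\bs$. The number $\bs_0^*\bh$ is real, and comparing the objectives gives $2\sqrt k\,\bs_0^*\bh\ge\|\bh_{\Lambda^c}\|_1-\|\bh_\Lambda\|_1$. Consequently,
\begin{equation}\label{eq:cone}
\bs_0^*\bh\ge-\tfrac12\|\bh\|,\qquad \|\bh\|_1\le4\sqrt k\,\|\bh\| .
\end{equation}
Feasibility gives $|(\bA\bv)_j|\le|(\bA\bs)_j|+\sqrt{2\eta}$, so that
\begin{equation}\label{eq:Psi}
\Psi(\bh):=\frac1N\sum_j\Big[\re\frac{\overline{(\bA\bs)_j}\,(\bA\bh)_j}{|(\bA\bs)_j|}\Big]_+\le\sqrt{2\eta}.
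\end{equation}

It remains to bound $\Psi$ from below on the set \eqref{eq:cone}. In the Gaussian model its expectation is
\[
\Psi_0(\bh)=\EE\big[\re(\bs^*\bh)\,|\xi_1|+\|\bh_\perp\|\re\xi_2\big]_+,
\]
where $\bh_\perp=\bh-\bs\bs^*\bh$ and $\xi_1,\xi_2$ are independent standard complex Gaussians. For a fixed unit $\bh$ and $0<\delta<1$, we have $|\Psi(\bh)-\Psi_0(\bh)|\le\delta$ except with probability $Ce^{-c\delta^2N}$. In the Gaussian model this is concentration of an iid subgaussian sum. In the unitary model, the pair $(\bA\bs,\bA\bh_\perp/\|\bh_\perp\|)$ is $\sqrt N$ times the Gram--Schmidt orthonormalization of a Gaussian pair. That operation preserves the phases of the first vector. Except with probability $Ce^{-c\delta^2N}$, it moves each vector by at most $\delta\sqrt N/4$, so the same bound holds.

By \eqref{eq:both} we can choose $k'$ with $k'/k\to\infty$ and $k'\log(en/k')=o(N)$. Both $\Psi$ and $\Psi_0$ are subadditive and positively homogeneous, and $\Psi_0(\bh)\le\|\bh\|$. A net argument therefore gives $|\Psi-\Psi_0|=o(1)$ uniformly on $k'$-sparse unit vectors. Split a vector $\bh$ satisfying \eqref{eq:cone} into blocks of $k'$ entries, in order of decreasing modulus. The norms of all blocks after the first sum to at most $\|\bh\|_1/\sqrt{k'}=o(\|\bh\|)$. By subadditivity, $\Psi(\bh)\ge\Psi_0(\bh)-o(\|\bh\|)$.

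Finally, normalize $\|\bh\|=1$. Since $\bs_0^*\bh$ is real and $\|\bs_0-\bs\|=o(1)$, the pair $(\re(\bs^*\bh),\|\bh_\perp\|)$ lies within $o(1)$ of the arc
\[
\{(a,b):\ a^2+b^2=1,\ b\ge0,\ a\ge-1/2\}.
\]
The expression for $\Psi_0$ is continuous and strictly positive on this compact arc. Thus $\Psi(\bh)\ge c\|\bh\|$, and \eqref{eq:Psi} gives $\|\bh\|\le C\sqrt\eta$.
\end{proof}

For the power spectrum, $W=N$, case (i) allows $k\le N^{2-\sqrt2-\varepsilon}$ for every fixed $\varepsilon>0$. For shorter windows it improves on $\sqrt{N/\log n}$ by a factor of nearly $W^{0.085}$. Case (ii) applies whenever $n=O(N)$, $k=o(N)$ and $W\to\infty$. Equivalently, given $C_1$ and $\delta>0$ there is $c>0$ with the following property. For a Gaussian dictionary with $n\le C_1N$ and all large $W$, each fixed vector with $k\le cN$ is recovered with probability at least $1-\delta$. This includes the complex version of the square Gaussian basis used in \cite{ESMBC}.

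The theorem has several limitations. It concerns one fixed coefficient vector at a time, complex dictionaries, and rectangular windows. It is asymptotic, and we have not tried to make the method competitive at small sizes, so it does not conflict with the experiments of \cite{ESMBC} at $N=64$. The exponent $40$ is crude. Its role is to show that $O(\log W)$ bits of precision per measurement suffice.

\section{Conclusion}

The oversampled 1D power spectrum of complex white noise leaves exponentially many candidate signals, yet a local average of these candidates is substantially correlated with the truth. We used this fact to recover signals that are sparse in complex random dictionaries, in polynomial time and with no overlap between windows. From a single power spectrum the method reaches sparsity $N^{2-\sqrt2-\varepsilon}$, and it reaches linear sparsity for Gaussian dictionaries with $O(N)$ atoms. We do not know whether $\sqrt2-1$ is the best exponent in Theorem~\ref{thm:sub}; weighting the candidates by their posterior probability might lower it. Real signals, tapered windows, and linear sparsity in a random unitary basis also remain to be treated.

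\end{document}
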